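# OPTIMAL VARIANCE REDUCTION FOR HAMILTONIAN MONTE CARLO IN HIGH DIMENSION VIA A LOCAL APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be a strongly log-concave distribution on $\mathbb R^d$ whose potential is a sum of $C^s$ terms, each coupling at most $q$ neighbouring coordinates in a graph of polynomial growth. For a test function $f$ of at most $q$ coordinates, we construct a control variate with which Metropolized Hamiltonian Monte Carlo estimates $\mathbb E_\pi(f)$ with root mean square error $k^{-1/2-s/q+o(1)}$. Here $k$ counts all operations, including the construction of the control variate. The bound is uniform in $d$, and the exponent does not depend on the strength of the interaction. We then prove that no algorithm has a better exponent, and that on graphs of exponential growth the rate $k^{-1/2}$ cannot be improved. The results apply to a Bayesian linear inverse problem and to lattice fields.

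*Keywords:* Control variate; Markov chain Monte Carlo; minimax rate; Markov random field; curse of dimensionality

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J22; 65D30; 65Y20

## 1. Introduction and main results

Suppose that $\mathbb E_\pi(f)$ is to be computed for a density $\pi\propto e^{-U}$ on $\mathbb R^d$. An average over $k$ samples has error of order $k^{-1/2}$, and this exponent is the same in every dimension. Variance reduction replaces $f$ by a function with the same mean and smaller fluctuations. If the replacement improves as $k$ grows, the exponent may improve too, but the work spent on the replacement must then be counted. We ask for the best exponent that can be achieved uniformly in $d$ when all the work is counted, and we determine it for log-concave targets with local interactions.

### 1.1. Metropolized Hamiltonian Monte Carlo

Put $H(x,v)=U(x)+\|v\|^2/2$. From a state $x$, Metropolized Hamiltonian Monte Carlo (MHMC) draws a standard normal momentum $v$ and applies the leapfrog map
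$$x'=x+hv-\tfrac{h^2}{2}\nabla U(x),\qquad v'=v-\tfrac h2\big(\nabla U(x)+\nabla U(x')\big)$$
a fixed number of times. The end point $(x^*,v^*)$ is accepted with probability $\min\{1,e^{H(x,v)-H(x^*,v^*)}\}$. With one leapfrog step, this is the Metropolis-adjusted Langevin algorithm with step size $h^2/2$. The lazy version of the chain stays put with probability $1/2$.

### 1.2. Control variates and their cost

Mijatović and Vogrinc [16] partition the state space and obtain a control variate from the Poisson equation of a finite chain on the cells. Su and Yao [19] carried this scheme over to MHMC and proved that the asymptotic variance tends to zero. They ask for a non-asymptotic rate and an efficient implementation, and they point to high-dimensional models as a goal. The number of cells in their scheme is exponential in $d$.

The same obstacle appears for Stein control variates. On a bounded domain with smoothness $s$, Oates et al. [17] obtain the error $n^{-1/2-s/d+\epsilon}$ from $n$ samples, after solving an $n\times n$ linear system. The gain in the exponent vanishes as $d$ grows. By Bakhvalov's lower bound [4], this is unavoidable without further structure.

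The structure assumed here is locality of the interactions, as in recent work on marginals of high-dimensional targets [8, 9]. Locality has been used for integration before. Gamarnik and Smedira [13] and Barvinok [7] give quasi-polynomial deterministic algorithms for continuous models with weak interactions. For finite spin systems with strong spatial mixing, Anand et al. [1] improve the Monte Carlo exponent by a model-dependent amount on planar graphs of quadratic growth.

### 1.3. Main results

Fix integers $D,q\ge1$ and $s\ge2$, and real numbers $0<m\le1/2$ and $L\ge2$. Let $\Gamma$ be a graph on $\{1,\dots,d\}$, with distance $\operatorname{dist}$ and balls $B(i,r)$. Let $\mathcal C$ be the set of its non-empty cliques with at most $q$ vertices.

**Assumption 1.1.** *For every vertex $i$ and every $r\ge0$, $|B(i,r)|\le(1+r)^D$.*

**Assumption 1.2.** *$U(x)=\sum_{\gamma\in\mathcal C}u_\gamma(x_\gamma)$, where $u_\gamma\in C^s(\mathbb R^\gamma)$, $\|\nabla u_\gamma(0)\|\le L$, and the partial derivatives of $u_\gamma$ of orders $2,\dots,s$ are bounded by $L$.*

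**Assumption 1.3.** *$\nabla^2U\succeq m\,\mathrm{Id}$ on $\mathbb R^d$.*

**Assumption 1.4.** *The function $f\in C^s$ depends only on $x_{\gamma_0}$, for a given set $\gamma_0$ of at most $q$ vertices. Its partial derivatives of orders $0,\dots,s$ are bounded by $Le^{L\|x_{\gamma_0}\|}$.*

The ratio $L/m$ may be arbitrarily large. The constants $C,c,n_0$ below depend only on $(D,q,s,m,L)$, and **never on $d$**.

Cost is measured in the real-number model. Each of the following counts as one *operation*:

- an arithmetic operation, a comparison or a memory access;
- an evaluation of $\exp$, $\log$, $\cos$ or the normal distribution function;
- a uniform or normal random draw;
- a query for the neighbours of a vertex, or for one value of $f$, $u_\gamma$ or $\nabla u_\gamma$.

For a set $W$ of vertices, let $U_W(x_W)=U(x_W,0)-U(0)$, and let $\pi_W\propto e^{-U_W}$ on $\mathbb R^W$. Put
$$\omega(n)=\exp(\log n/\log\log n)=n^{o(1)}.$$

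**Theorem 1.1.** (Variance reduction.) *Let Assumptions 1.1–1.4 hold and let $n\ge n_0$. A deterministic procedure using at most $n\,\omega(n)^C$ operations produces a set $W\supseteq\gamma_0$ with $|W|\le(\log n)^C$, a number $\theta_n$, and a function $g_n\colon\mathbb R^W\to\mathbb R$ such that:*

(i) *each value of $g_n$ can be computed in $(\log n)^C$ operations;*

(ii) *$|\mathbb E_{\pi_W}(g_n)-\mathbb E_\pi(f)|\le n^{-s-1}$;*

(iii) *$\sup_x|g_n(x)-\theta_n|\le n^{-s/q}\omega(n)^C$.*

**Theorem 1.2.** (Error at a given cost.) *In the setting of Theorem 1.1, let $(X_i)$ be the lazy MHMC chain for $\pi_W$ with one leapfrog step. For an explicit step size and Gaussian initial law,*
$$\Big(\mathbb E\Big|\frac1n\sum_{i=0}^{n-1}g_n(X_i)-\mathbb E_\pi(f)\Big|^2\Big)^{1/2}\le n^{-1/2-s/q}\,\omega(n)^C,$$
*and the whole computation takes at most $n\,\omega(n)^C$ operations. Hence, for all $k\ge C$, a budget of $k$ operations gives root mean square error at most $k^{-1/2-s/q}\omega(k)^C$. The same budget gives error at most $k^{-s/q}\omega(k)^C$ without randomness.*

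**Theorem 1.3.** (Optimality.) *Consider any algorithm, possibly adaptive and randomized, that uses at most $k$ operations.*

(i) *Let $\Gamma$ have a clique of $q$ vertices containing the vertex $1$, and let $f(x)=x_1$. For some $U$ satisfying Assumptions 1.2 and 1.3, the root mean square error is at least $ck^{-1/2-s/q}$. For a deterministic algorithm the bound improves to $ck^{-s/q}$.*

(ii) *Let $a>0$, and let $\mathcal G$ be a family of finite graphs that contains, for every integer $r\ge1$, a ball of radius $r$ with at least $e^{ar}$ vertices. Then the root mean square error is at least $1/(2\sqrt k)$ for some graph in $\mathcal G$, some coordinate function $f$, and some Gaussian target. This target satisfies Assumptions 1.2 and 1.3 with $q=L=2$, every $s$, and an $m>0$ depending only on $a$.*

Thus the optimal exponent is that of a $q$-dimensional integral, whatever the dimension and the condition number. Part (ii) shows that Assumption 1.1 cannot be weakened to a bound on the degree.

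**Remark 1.1.** The control variate is not tied to one sampler. For a $\pi_W$-reversible kernel with spectral radius $\rho<1$ on centred functions, the spectral bound used in [19, Proposition 4.1] and Theorem 1.1(iii) give the asymptotic variance
$$\sigma^2(g_n)\le\frac{1+\rho}{1-\rho}\,n^{-2s/q+o(1)}.$$
For fixed $d$ and large $n$, the law $\pi_W$ is exactly a marginal of $\pi$. Our $g_n$ differs from that of [16, 19], because we approximate the density and solve no Poisson equation.

The construction has three steps. Decay of correlations reduces the problem to $(\log n)^C$ coordinates, which is still far too many for a product grid. We next write the density as a spline model times small corrections, and keep only products in which few corrections occur. The coordinates in such a product need about $n$ quadrature nodes. Finally, all the other coordinates are integrated out to high accuracy in $n^{o(1)}$ operations per node.

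Section 2 collects the properties of the target that we need, and Section 3 defines $g_n$. The theorems are proved in Section 4. Sections 5 and 6 contain examples and a discussion, and three auxiliary proofs are in the appendices.

### 1.4. Notation

We write $x_S=(x_i)_{i\in S}$ and $\mu(F)=\int F\,d\mu$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Covariances of complex functions are bilinear. A *box* is a product of non-degenerate closed intervals, bounded or not. By Assumption 1.1, each vertex lies in at most $C$ cliques.

## 2. Properties of local log-concave targets

Put $m_0=m/2$. For a set $A$ of vertices, call $V\in C^2(\mathbb R^A)$ *admissible* if
$$\nabla^2V\succeq m_0\,\mathrm{Id},\qquad|\partial_i\partial_jV|\le L_0\mathbf 1_{\operatorname{dist}(i,j)\le1}.$$
The constant $L_0\ge1$ is taken large enough to bound $|\partial_iU(0)|$ and the second derivatives of $U$ and of the spline $U_0$ in Lemma 3.2. Admissibility is preserved by convex combinations and by freezing coordinates. For a box $I$, let $\mu_{V,I}$ be the probability measure proportional to $e^{-V}\mathbf 1_I$.

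**Lemma 2.1.** *Let $V$ be admissible and $\mu=\mu_{V,I}$.*

(i) *If $F,G\in C^1$ have gradients of at most exponential growth on $I$, then*
$$|\operatorname{Cov}_\mu(F,G)|\le C\sum_{i,j}e^{-c\operatorname{dist}(i,j)}\|\partial_iF\|_\mu\|\partial_jG\|_\mu.$$

(ii) *If $F$ is real and $1$-Lipschitz on $I$, then $\mu(F-\mu(F)\ge t)\le e^{-m_0t^2/2}$ for $t\ge0$.*

Both estimates are classical; see [5, 15], and [9] for related bounds in graphical models. Appendix A proves the form stated here.

**Lemma 2.2.** (i) *If $V$ is admissible and $|\partial_iV(0)|\le L_0$ for all $i$, then $|\mu_{V,\mathbb R^A}(x_i)|\le C$ for all $i$.*

(ii) *If $W=\{i:\operatorname{dist}(i,\gamma_0)\le r\}$ for an integer $r\ge1$, then $|\mathbb E_\pi(f)-\mathbb E_{\pi_W}(f)|\le Ce^{-cr}$ and $\mathbb E_{\pi_W}(f^2)\le C$.*

*Proof.* (i) Let $\mu_t$ have potential $(1-t)\|x\|^2/2+tV$, and put $y(t)=\max_i|\mu_t(x_i)|$. Lemma 2.1 gives $\|x_j\|_{\mu_t}\le C+y(t)$, and hence
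$$\Big|\frac d{dt}\mu_t(x_i)\Big|=\big|\operatorname{Cov}_{\mu_t}(x_i,V-\|x\|^2/2)\big|\le C(1+y(t)).$$
Since $y(0)=0$, Gronwall's inequality bounds $y(1)$.

(ii) Put $V_0=U(x_W,0)+U(0,x_{W^c})$, and now let $\mu_t$ have potential $(1-t)V_0+tU$. Then $\mu_0(f)=\mathbb E_{\pi_W}(f)$. By (i) and Lemma 2.1(ii), the functions $f$, $\partial_if$ and $\partial_j(U-V_0)$ have $L^2(\mu_t)$ norms at most $C$. Moreover, $\partial_j(U-V_0)=0$ when $\operatorname{dist}(j,\gamma_0)<r$. Lemma 2.1(i) and Assumption 1.1 give $|\operatorname{Cov}_{\mu_t}(f,U-V_0)|\le Ce^{-cr}$. Integrate over $t\in[0,1]$. □

The next lemma allows a complex perturbation at every vertex at once. The induction follows the idea of Dobrushin and Shlosman [11] that strong mixing excludes zeros of the partition function; see also [14]. For a standard Gaussian reference measure, compare [7, Theorem 1.2].

**Lemma 2.3.** *There is a constant $\eta>0$ with the following property. Let $V$ be admissible, $I$ a compact box, and $w$ a sum of complex $C^1$ functions, each depending on the coordinates of one clique. If $|\partial_iw|\le\eta$ on $I$ for all $i$, then $\mu_{V,I}(e^w)\ne0$.*

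*Proof.* For $S\subseteq A$, let $\mu_S$ be the conditional law of $x_S$ given the other coordinates. Put $F_S=\mu_S(e^w)$, a $C^1$ function of $x$ that does not depend on $x_S$. By locality,
$$\partial_jF_S=(\partial_jw)F_S\quad\text{if }B(j,1)\cap S=\varnothing.\tag{2.1}$$
We shall choose an integer $r\ge1$, then $\delta>0$, and then $\eta\le\delta$. We prove by induction on $|S|$ that
$$F_S\ne0\quad\text{and}\quad|\partial_iF_S|\le\delta|F_S|\quad\text{on }I,\text{ for all }i.\tag{2.2}$$
This is clear for $S=\varnothing$.

Let $S'\subsetneq S$ with $|S\setminus S'|\le(1+r)^D$. Then $F_S=\mu_S(F_{S'})$. By induction, $F_{S'}$ has a logarithm $\phi$ on $I$, which is $\delta(1+r)^{D/2}$-Lipschitz in $x_S$. Apply Lemma 2.1(ii) to the real and imaginary parts of $\pm\phi$. If $\delta$ is small in terms of $r$, we obtain $\|e^{\phi-\mu_S(\phi)}-1\|_{\mu_S}\le1/3$. Therefore
$$F_S\ne0,\qquad\|F_{S'}\|_{\mu_S}\le2|F_S|.\tag{2.3}$$

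By (2.1), it remains to bound $\partial_iF_S$ when $i\notin S$ has a neighbour in $S$. Take $S'=S\setminus B(i,r)$. Differentiating $F_S=\mu_S(F_{S'})$ gives
$$\partial_iF_S=\mu_S(\partial_iF_{S'})-\operatorname{Cov}_{\mu_S}(\partial_iV,F_{S'}).$$
If $\operatorname{dist}(i,j)<r$, then $|\partial_jF_{S'}|\le\eta|F_{S'}|$ by (2.1). For other $j$, the same holds with $\delta$ in place of $\eta$. The gradient of $\partial_iV$ is bounded and is supported on the coordinates in $B(i,1)$. So Lemma 2.1(i) and (2.3) yield
$$|\partial_iF_S|\le C_1\Big(\eta+\delta\sum_{j:\operatorname{dist}(i,j)\ge r}e^{-c\operatorname{dist}(i,j)}\Big)|F_S|,$$
where $C_1\ge1$ does not depend on $r,\delta,\eta$. By Assumption 1.1, we can choose $r$ so that the sum is at most $1/(2C_1)$. Choose $\delta$ as required for (2.3), and put $\eta=\delta/(2C_1)$. This proves (2.2), and the case $S=A$ is the lemma. □

## 3. Approximation scheme for variance reduction

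From now on $n\ge n_0$, and $n_0$ is increased whenever necessary. Write $N=\log n$ and $\omega=\omega(n)=e^{N/\log N}$, and set
$$j_0=\lceil(\log N)^2\rceil,\qquad J=\lceil q^{-1}\log_2n\rceil,\qquad K=\lceil\beta\log N\rceil.$$
The constant $\beta>0$ is fixed in the proof of Proposition 4.1.

Take $W$ as in Lemma 2.2(ii) with $r=\lceil CN\rceil$, so that
$$|\mathbb E_\pi(f)-\mathbb E_{\pi_W}(f)|\le n^{-s-2},\qquad|W|\le CN^D.\tag{3.1}$$
Let $\mathcal C_W$ consist of the cliques of $\mathcal C$ inside $W$. Grouping the terms of $U$ by their traces on $W$, we write $U_W=\sum_{\gamma\in\mathcal C_W}v_\gamma$ with $v_\gamma(0)=0$. The $v_\gamma$ satisfy Assumption 1.2 with $C$ in place of $L$. With $L_1=2^DL_0$ we have
$$\frac m2\|x\|^2-L_0\sum_i|x_i|\le U_W(x)\le\frac{L_1}2\|x\|^2+L_0\sum_i|x_i|.\tag{3.2}$$
In particular, $Z=\int e^{-U_W}$ satisfies $|\log Z|\le C|W|$.

Partition $\mathbb R^W$ into large cubes, and keep those near the origin:
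$$G_a=2Ka+[-K,K)^W\quad(a\in\mathbb Z^W),\qquad\Omega=\bigcup_{\|a\|^2\le b}G_a,\qquad b=\frac{32(s+2)N}{m_0K^2}.$$

**Lemma 3.1.** *The set $\Omega$ consists of at most $\omega^C$ cubes, $\max_i|x_i|\le C\sqrt N$ on $\Omega$, and $\pi_W(\Omega^c)\le2n^{-2(s+2)}$.*

*Proof.* Since $\sum_i|a_i|\le\|a\|^2$, at most $(2|W|+1)^p$ vectors satisfy $\|a\|^2\le p$. This gives the first claim. The second follows from $|x_i|\le(2\sqrt b+1)K$.

On $G_a$ we have $a_ix_i\ge Ka_i^2$. By Lemma 2.2(i), it follows that $\langle a,x-\pi_W(x)\rangle\ge K\|a\|^2/2$ there. Lemma 2.1(ii) gives $\pi_W(G_a)\le e^{-m_0K^2\|a\|^2/8}$. As $\log(2|W|+1)\le m_0K^2/16$ for large $n$,
$$\pi_W(\Omega^c)\le\sum_{p>b}e^{-m_0K^2p/16}\le2n^{-2(s+2)}.\qquad\square$$

Call a $C^2$ function a *spline of level $j$* if, on each cell of the grid of mesh $2^{-j}$, it is a polynomial of degree less than $2s$ in each variable.

**Lemma 3.2.** *For $j\ge j_0$ there are splines $v_\gamma^{(j)}(x_\gamma)$ and $f^{(j)}(x_{\gamma_0})$ of level $j$, computable on any given cell in $C$ operations, such that*
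$$|v_\gamma-v_\gamma^{(j)}|\le C2^{-sj}\ \text{ everywhere},\qquad|f-f^{(j)}|\le e^{C\sqrt N}2^{-sj}\ \text{ on }\Omega.$$
*The second derivatives of $v_\gamma^{(j)}$ are bounded by $C$, and $U_0=\sum_{\gamma\in\mathcal C_W}v_\gamma^{(j_0)}$ is admissible.*

Appendix B contains the proof. Note that $|U_W-U_0|\le C|W|2^{-sj_0}\le1$.

For $j>j_0$, define the *increments*
$$\Delta_{\gamma,j}=e^{v_\gamma^{(j_0)}-v_\gamma^{(j)}}-e^{v_\gamma^{(j_0)}-v_\gamma^{(j-1)}},\qquad\Delta_{f,j}=f^{(j)}-f^{(j-1)}.$$
By telescoping,
$$e^{U_0-U_W}=\prod_{\gamma\in\mathcal C_W}\Big(1+\sum_{j>j_0}\Delta_{\gamma,j}\Big),\tag{3.3}$$
$$fe^{U_0-U_W}=\Big(f^{(j_0)}+\sum_{j>j_0}\Delta_{f,j}\Big)\prod_{\gamma\in\mathcal C_W}\Big(1+\sum_{j>j_0}\Delta_{\gamma,j}\Big).\tag{3.4}$$
Multiply out the right-hand sides. The *weight* $\operatorname{wt}(T)$ of a resulting term $T$ is the sum of the indices $j$ of its increments. Let $R_1$ and $R_f$ be the sums of the terms of weight at most $J$ in (3.3) and (3.4), respectively. This is Smolyak's truncation [18], applied to the factors of the density.

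**Lemma 3.3.** *In each expansion, $\sum_T\sup_\Omega|T|\le\omega$. On $\Omega$,*
$$|R_1-e^{U_0-U_W}|+|R_f-fe^{U_0-U_W}|\le n^{-s/q}\omega^C.$$

*Proof.* Put $\epsilon=2D/\log N$, so that $2^{-\epsilon j_0}\le N^{-2D\log2}$. Since $|\mathcal C_W|\le CN^D$ and $2\log2>1$, Lemma 3.2 gives
$$\sum_{j>j_0}2^{(s-\epsilon)j}\sup|\Delta_{\gamma,j}|\le C\epsilon^{-1}2^{-\epsilon j_0}\le\frac1{|\mathcal C_W|}.$$
On $\Omega$, both $|f^{(j_0)}|$ and the corresponding sum for $f$ are at most $e^{C\sqrt N}$. Multiplying these bounds, we get
$$\sum_T2^{(s-\epsilon)\operatorname{wt}(T)}\sup_\Omega|T|\le e^{C\sqrt N}\le\omega.$$
The terms of weight greater than $J$ therefore contribute at most $\omega2^{-(s-\epsilon)J}\le n^{-s/q}\omega^{1+2D}$. □

Set
$$\mathcal I_1=\int_\Omega R_1e^{-U_0},\qquad\mathcal I_f=\int_\Omega R_fe^{-U_0},$$
and let $\hat{\mathcal I}_1,\hat{\mathcal I}_f$ be the approximations given by Proposition 4.2 below. We define $\theta_n=\hat{\mathcal I}_f/\hat{\mathcal I}_1$ and
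$$g_n=\begin{cases}f-e^{U_W-U_0}(R_f-\theta_nR_1)&\text{on }\Omega,\\ \theta_n&\text{on }\Omega^c.\end{cases}\tag{3.5}$$

## 4. Proofs of main results

The main task is to compute $\mathcal I_1$ and $\mathcal I_f$. We need several ways of cutting the graph into small pieces, such that no vertex is used by many of the cuts.

**Lemma 4.1.** *Let $A$ be a non-empty set of vertices, $\ell\ge1$ an integer, and $\lambda=\log_2(3|A|)$. In a number of operations polynomial in $|A|$ and $\ell$, one can find $H_1,\dots,H_\ell\subseteq A$ such that each vertex belongs to at most $\lambda$ of them, and each connected component of each $A\setminus H_t$ has at most $(1+\ell\lambda)^D$ vertices.*

The proof is in Appendix C.

**Proposition 4.1.** *For a suitable constant $\beta$, the following holds. Let $G_a\subseteq\Omega$, $S\subseteq W$ and $A=W\setminus S$. Fix $x_S$ in the projection of $G_a$ on $\mathbb R^S$. Then the integral of $e^{-U_0(\cdot,x_S)}$ over the projection of $G_a$ on $\mathbb R^A$ can be computed with relative error at most $n^{-s-3}$ in at most $\omega$ operations.*

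*Proof.* We may assume $A\ne\varnothing$. Put $V(x)=U_0(2Ka_A+x,x_S)$ and $I=[-K,K]^A$. Subtracting from each term its affine part at $0$, write
$$V(x)=V(0)+\sum_{i\in A}\big(\partial_iV(0)x_i+x_i^2/2\big)+\psi(x),\qquad\psi=\sum_{\gamma\in\mathcal C_W,\ \gamma\subseteq A}\psi_\gamma(x_\gamma).$$
Each $\psi_\gamma$ is a spline of level $j_0$. It has bounded second derivatives and vanishes at $0$ together with its gradient. Hence, on $I$,
$$|\partial_i\psi|\le CK,\qquad|\psi|\le CK^2|A|,\tag{4.1}$$
with $C$ independent of $a$ and $\beta$.

Let $\nu$ be the product probability measure on $I$ with marginals proportional to $e^{-\partial_iV(0)x_i-x_i^2/2}$. Its normalizing constant is explicit. So it suffices to approximate $\Xi(1)$, where $\Xi(z)=\nu(e^{-z\psi})$.

*Step 1: reduction to Taylor coefficients.* We use Barvinok's interpolation method [6]. For $t\in[0,1]$, the potential of $e^{-t\psi}\nu$ has Hessian $(1-t)\mathrm{Id}+t\nabla^2V$, so it is admissible. Apply Lemma 2.3 to it with $w=-(z-t)\psi$. By (4.1), $\Xi$ has no zero within distance $3\alpha$ of $[0,1]$, where $\alpha=c_1/K$ and $c_1\in(0,1]$ is independent of $\beta$.

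Choose $\beta=c_1/(8D)$. Then $\sigma=e^{-1/\alpha}$ satisfies $\sigma\ge cN^{-1/(8D)}$. The map $\chi(\zeta)=-\alpha\log(1-\zeta)$ has $\chi(0)=0$ and $\chi(1-\sigma)=1$. On the disc $|\zeta|\le1-\sigma/2$,
$$-\alpha\le\operatorname{Re}\chi\le1+\alpha,\qquad|\operatorname{Im}\chi|\le2\alpha.$$
Thus $\Psi(\zeta)=\log\Xi(\chi(\zeta))=\sum_{p\ge1}\Psi_p\zeta^p$ is analytic on this disc, and $\operatorname{Re}\Psi\le N^C$ there by (4.1). The Borel–Carathéodory inequality gives $|\Psi_p|\le2N^C(1-\sigma/2)^{-p}$.

Put $P=\lceil N^{1+1/(4D)}\rceil$. Since $1-\sigma\le(1-\sigma/2)^2$,
$$\Big|\log\Xi(1)-\sum_{p\le P}\Psi_p(1-\sigma)^p\Big|\le4N^C\sigma^{-1}e^{-\sigma P/2}\le n^{-s-4}.$$
Composition of power series gives $\Psi_1,\dots,\Psi_P$ from the first $P$ Taylor coefficients of $\log\Xi$ at $0$. We compute those coefficients exactly.

*Step 2: every monomial uses some cut rarely.* Apply Lemma 4.1 with $\ell=\lceil N^{1/(2D)}\rceil$, and note that $\lambda\le C\log N$. Introduce formal variables $z,y_1,\dots,y_\ell$, and put
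$$z_\gamma=z\prod_{t:\ \gamma\cap H_t\ne\varnothing}y_t,\qquad\tilde\Xi=\nu\Big(\prod_\gamma e^{-z_\gamma\psi_\gamma}\Big).$$
Setting every $y_t=1$ in $\log\tilde\Xi$ gives $\log\Xi$.

A monomial $z^py_1^{k_1}\cdots y_\ell^{k_\ell}$ occurring in $\log\tilde\Xi$ is a product of $p$ of the $z_\gamma$. Each clique meets at most $q\lambda$ cuts, so $k_t\le p$ for all $t$ and $\sum_tk_t\le q\lambda p$. If $p\le P$, then for at least one $t$,
$$k_t\le P':=\lfloor q\lambda P/\ell\rfloor.$$
It is therefore enough to compute $\log\tilde\Xi$ modulo the ideal $(z^{P+1},y_t^{P'+1})$, separately for each $t$. Each required coefficient is then read from one of these $\ell$ results.

The truncated series have at most $(P+1)^{\ell+1}$ coefficients. Truncation respects sums and products, and $z$ divides $\tilde\Xi-1$. Hence the truncated logarithm is obtained from the truncation of $\tilde\Xi$ by at most $P$ multiplications of such series.

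*Step 3: computing the truncation of $\tilde\Xi$.* Up to order $z^P$, the coefficients of the integrand are piecewise polynomials of degree less than $2sP$ in each variable. On each grid interval, replace each marginal of $\nu$ by a signed measure on $2sP$ interior points that has the same moments of order less than $2sP$. This changes none of the integrals. The weights are found from truncated Gaussian moments by solving a Vandermonde system. Each coordinate now takes
$$Y=4sPK2^{j_0}\le e^{C(\log N)^2}$$
values.

Fix $t$, and expand the factors whose clique meets $H_t$. Modulo $y_t^{P'+1}$, this gives at most $(|\mathcal C_W|+1)^{P'}$ products, each of at most $P'$ functions $\psi_\gamma$. One such product involves at most $qP'$ coordinates. Enumerate their at most $Y^{qP'}$ values.

Every unexpanded factor has its clique inside a single component of $A\setminus H_t$. So the sum over the remaining coordinates factorizes over these components, and the unused coordinates in $H_t$ contribute the factor $1$. The sum for one component has at most $Y^{(1+\ell\lambda)^D}$ terms.

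Including the arithmetic of truncated series, the logarithm of the total cost is at most
$$C\big(P'+(1+\ell\lambda)^D+\ell\big)(\log N)^2\le N^{1-1/(4D)}(\log N)^C\le\frac N{\log N}.\qquad\square$$

The size of $K$ balances two requirements. Larger cubes would force a larger $P$ in Step 1, while smaller cubes would be too numerous in Lemma 3.1.

**Proposition 4.2.** *In at most $n\omega^C$ operations one can compute $\hat{\mathcal I}_1$ and $\hat{\mathcal I}_f$ such that*
$$|\hat{\mathcal I}_1-\mathcal I_1|+|\hat{\mathcal I}_f-\mathcal I_f|\le n^{-s-2}Z.$$

*Proof.* A term of weight at most $J$ has at most $J/j_0\le CN/(\log N)^2$ increments. The number of such terms is therefore at most
$$\big((|\mathcal C_W|+1)J+1\big)^{J/j_0}\le\omega^C.$$
Fix one of them, $T$. Let $S$ be the union of $\gamma_0$ and the cliques of its increments, so that $T$ depends only on $x_S$. For $i\in S$, let $j(i)$ be the largest index of an increment involving $x_i$, or $j_0$ if there is none. Each increment involves at most $q$ coordinates, whence
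$$|S|\le q(1+J/j_0),\qquad\sum_{i\in S}j(i)\le q(J+j_0).$$

Put $p'=\lceil N^{D+3}\rceil$ and $p=2s(p'+1)$. In the variable $x_i$, $i\in S$, use Fejér's $p$-point rule on each grid interval of length $2^{-j(i)}$. This rule has explicit interior nodes and positive weights, and is exact for degree less than $p$. On one cube $G_a$, the product rule has at most
$$(2Kp)^{|S|}\,2^{q(J+j_0)}\le n\omega^C$$
nodes.

Let $\mathcal Q$ be the functional that applies this rule in $x_S$, integrates exactly in the other variables, and sums over the cubes of $\Omega$. It is positive, and $\mathcal Q(1)=\operatorname{vol}(\Omega)\le e^{N^{D+1}}$. We approximate $\mathcal Q(Te^{-U_0})$ by calling Proposition 4.1 at each node. By Lemma 3.1, the cost over all cubes and terms is at most $n\omega^C$.

There are two errors to bound. First, on $\Omega$ the function $Te^{-U_0}$ is a sum of at most $2^J$ functions $F_1e^{F_2}$ with $|F_1|\le\omega$ and $|F_2|\le N^{D+2}$. On each cell of the rule, $F_1$ and $F_2$ are polynomials of degree less than $2s$ in each $x_i$, $i\in S$. Replacing the exponential by its Taylor polynomial of degree $p'$ changes $e^{F_2}$ by at most $e^{-p'}$ and makes $\mathcal Q$ exact. Since $Z\ge e^{-CN^D}$,
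$$\Big|\mathcal Q(Te^{-U_0})-\int_\Omega Te^{-U_0}\Big|\le2^{J+1}\omega\operatorname{vol}(\Omega)e^{-p'}\le n^{-s-3}Z.$$

The same argument for the integrand $e^{-U_0}$, together with $|U_W-U_0|\le1$, gives $\mathcal Q(e^{-U_0})\le3Z$. So the second error, which comes from Proposition 4.1, is at most $3n^{-s-3}Z\sup_\Omega|T|$. Summing over $T$ and using Lemma 3.3 bounds the total error by $\omega^Cn^{-s-3}Z\le n^{-s-2}Z$. □

*Proof of Theorem* 1.1. Proposition 4.2 gives the cost of the construction. Combined with Lemmas 2.2(ii), 3.1 and 3.3, it also gives $\hat{\mathcal I}_1\ge Z/2$ and $|\hat{\mathcal I}_f|\le CZ$. Hence $\theta_n$ is well defined and $|\theta_n|\le C$.

(i) Membership of $x$ in $\Omega$ is decided by bisection, and so are the grid cells of levels up to $J$ that contain it. Attach a formal factor $t^j$ to each increment of index $j$. Then $R_1(x)$ and $R_f(x)$ are obtained by multiplying at most $|\mathcal C_W|+1$ polynomials modulo $t^{J+1}$ and adding the coefficients. All of this takes $N^C$ operations.

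(ii) By (3.5),
$$\mathbb E_{\pi_W}(g_n)-\mathbb E_{\pi_W}(f)=\mathbb E_{\pi_W}\big((\theta_n-f)\mathbf 1_{\Omega^c}\big)-\frac{\mathcal I_f-\theta_n\mathcal I_1}{Z}.$$
The first term is $O(n^{-s-2})$ by Lemma 3.1 and the Cauchy–Schwarz inequality. The second is $O(n^{-s-2})$ by Proposition 4.2, because $\hat{\mathcal I}_f-\theta_n\hat{\mathcal I}_1=0$. Now use (3.1).

(iii) Outside $\Omega$ we have $g_n=\theta_n$. On $\Omega$,
$$g_n-\theta_n=\big(f-e^{U_W-U_0}R_f\big)-\theta_n\big(1-e^{U_W-U_0}R_1\big),$$
and Lemma 3.3 applies. □

*Proof of Theorem* 1.2. We use the following consequence of the mixing bound of Dwivedi et al. [12, Theorem 1]. Suppose that a potential on $\mathbb R^p$ has Hessian between $m\,\mathrm{Id}$ and $L_1\mathrm{Id}$, and let $\Lambda\ge1$ and $\delta\in(0,1)$. There are an explicit step size and an integer $t_0$, depending only on $(p,m,L_1,\Lambda,\delta)$, with this property: from any initial law with density at most $\Lambda$ relative to the target, the lazy Metropolis-adjusted Langevin chain is within $\delta$ of the target in total variation at all times $t\ge t_0$. Moreover, $t_0$ is bounded by a polynomial in $p$, $L_1/m$ and $\log(2\Lambda/\delta)$.

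Let $X_0\sim\mathcal N(0,(2L_1)^{-1}\mathrm{Id})$. By (3.2), its density relative to $\pi_W$ is at most $\Lambda_0=e^{C|W|}$. By invariance of $\pi_W$, the same bound holds for every $X_i$. Take $\Lambda=3\Lambda_0$ and $\delta=1/n$, so that $t_0\le N^C$.

Let $\epsilon_n$ be the bound in Theorem 1.1(iii), and put $u=(g_n-\mathbb E_{\pi_W}g_n)/(2\epsilon_n)$. Then $|u|\le1$. The law of $X_i$, reweighted by $2+u$ and normalized, has density at most $\Lambda$. For $j\ge i+t_0$, the Markov property therefore gives
$$\big|\mathbb E[(2+u(X_i))u(X_j)]\big|\le6/n,\qquad|\mathbb Eu(X_j)|\le2/n.$$
Hence $|\mathbb E[u(X_i)u(X_j)]|\le10/n$, and
$$\mathbb E\Big(\frac1n\sum_{i<n}u(X_i)\Big)^2\le\frac{2t_0+10}n.$$
Together with Theorem 1.1(ii), this proves the error bound. Each transition and each value of $g_n$ costs at most $N^C$ operations.

For a budget $k$, take $n=\lfloor k/\omega(k)^C\rfloor$. The deterministic estimate is $\theta_n$, whose error is bounded by parts (ii) and (iii) of Theorem 1.1. □

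*Proof of Theorem* 1.3. Both parts use Bakhvalov's averaging argument [4]. Consider targets indexed by signs $\xi\in\{\pm1\}^p$, with $p\ge2k$. Suppose that each query reveals at most one sign, and that
$$\mathbb E_\pi(f)=\sum_v\kappa_v\xi_v,\qquad\kappa_v\ge\kappa>0.$$
Draw $\xi$ uniformly. Given the random draws of the algorithm and the revealed signs, at least $k$ signs remain independent and uniform. So for some $\xi$ the mean square error is at least $k\kappa^2$. For a deterministic algorithm, setting all unrevealed signs to $+1$, or all to $-1$, produces an error of at least $k\kappa$.

(i) Let $\gamma$ be the clique, and split $[1,2]^\gamma$ into $p=\lceil(2k)^{1/q}\rceil^q$ equal cubes. Let $\phi_v$ be a rescaled copy, supported inside the $v$th cube, of a fixed smooth non-negative bump. Put
$$w(y)=c_0p^{-s/q}\sum_v\xi_v\big(\phi_v(y)-\phi_v(-y)\big),\qquad U(x)=\frac{\|x\|^2}2-\log(1+w(x_\gamma)).$$
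The derivatives of $w$ up to order $s$ are $O(c_0)$, so Assumptions 1.2 and 1.3 hold for a small constant $c_0$. Since $w$ is odd, $\pi$ has density exactly $1+w$ relative to the standard Gaussian law. Thus $\mathbb E_\pi(x_1)$ has the form above with $\kappa=cp^{-1-s/q}$. As $p\le2^{q+1}k$, both bounds follow.

(ii) Put $p=2k$. There is $r\le C_a\log p$ with $e^{ar}/(r+1)\ge p$, where $C_a$ depends only on $a$. So some graph in $\mathcal G$ has $p$ vertices at a common distance $r'\in[1,r]$ from a vertex $o$. Join them to $o$ along a breadth-first search tree. They are the leaves of the resulting subtree. Let $p_v$ be the number of leaves descending from $v$, with $p_v=1$ at a leaf.

Define $(\mathbf Bx)_w=\sqrt{p_w/p_v}\,x_v$ when $w$ is a child of $v$ in this subtree, and $(\mathbf Bx)_w=0$ for all other $w$. Then $\|\mathbf B\|\le1$. Put $\rho=p^{-1/(2r')}\le e^{-1/(2C_a)}$ and
$$U(x)=\tfrac12\|x-\rho\mathbf Bx\|^2-\sum_{v\text{ a leaf}}\xi_vx_v.$$
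This is a sum of vertex and edge terms satisfying Assumption 1.2 with $L=2$, and $\nabla^2U\succeq(1-\rho)^2\mathrm{Id}$.

Let $e_o$ be the coordinate vector at $o$. Since $\mathbf B^\top e_o=0$,
$$(\nabla^2U)^{-1}e_o=\sum_{l\ge0}\rho^l\mathbf B^le_o.$$
At every leaf this vector equals $\rho^{r'}p^{-1/2}=1/p$. Hence $\mathbb E_\pi(x_o)=p^{-1}\sum_v\xi_v$, and we may take $\kappa=1/(2k)$. □

## 5. Applications

In both examples the coordinates are indexed by a finite subset of $\mathbb Z^{d_0}$, with $d_0$ fixed, and $i\sim j$ denotes nearest neighbours.

### 5.1. Bayesian linear inverse problem

Consider data $y=\mathbf Ax+\varepsilon$ with standard normal noise. Suppose that $\mathbf A_{ij}=0$ when $\|i-j\|_\infty>R$, for a fixed $R\ge1$, and that the entries of $\mathbf A$ and $y$ are bounded by a fixed constant. With an edge-preserving prior, the posterior potential is
$$U(x)=\frac12\|\mathbf Ax-y\|^2+\frac{\lambda_2}2\|x\|^2+\lambda_1\sum_{i\sim j}\big((x_i-x_j)^2+\delta\big)^\tau,$$
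where $\lambda_1,\lambda_2,\delta>0$ and $1/2\le\tau\le1$. This is a local counterpart of the model in [19, Section 5.1].

**Proposition 5.1.** *For every $a>0$, any fixed posterior moment of one coordinate can be computed with error $O(k^{-a})$ in $k$ operations, uniformly in the number of coordinates.*

*Proof.* Join the sites at sup-distance at most $2R$. Balls have at most $(4Rr+1)^{d_0}$ vertices, so Assumption 1.1 holds. The function $(t^2+\delta)^\tau$ is convex, and each of its derivatives of order at least two is bounded. Hence Assumptions 1.2–1.4 hold with $q=2$ and any $s$, for a suitable $L$. Apply Theorem 1.2 with $s>2a$. □

### 5.2. Lattice fields with pair interactions

Let $U(x)=\frac m2\|x\|^2+\sum_{i\sim j}u_{ij}(x_i,x_j)$. Suppose that the $u_{ij}$ are convex and $C^2$, with uniformly bounded Hessians and uniformly bounded gradients at $0$. This is the case $s=q=2$. By Theorem 1.2, a mean $\mathbb E_\pi(x_i)$ or a two-point function $\mathbb E_\pi(x_ix_j)$ is estimated to accuracy $\varepsilon$ at total cost $\varepsilon^{-2/3+o(1)}$. Plain averaging needs order $\varepsilon^{-2}$ samples, even if they are exact and independent.

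## 6. Discussion

The results of [16, 19] show that the asymptotic variance of a Metropolized chain can be made arbitrarily small. Theorems 1.1–1.3 determine what this gains once the cost is included. For local log-concave targets, the exponent $1/2+s/d$ of [4, 17] becomes $1/2+s/q$, and no method does better.

Besides the tools credited above, Proposition 4.1 uses a known idea from lattice enumeration: cut along a set that the object being counted meets rarely. Zbarsky [20] uses it for self-avoiding walks, and [21] is a recent subexponential algorithm for Ising series. To reach the sharp exponent we had to handle unbounded coordinates with strong interactions, which the large cubes do, and finite smoothness, which the expansion (3.3)–(3.4) does.

The theorems concern exponents. The constants are large, the factor $\omega(k)^C$ becomes negligible only slowly, and rounding errors are not analysed. We therefore make no claim about practical performance. Three questions remain open: whether $\omega(k)^C$ can be replaced by a power of $\log k$, what happens on graphs of intermediate growth, and whether convexity can be replaced by a spatial mixing condition.

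## Appendix A. Proof of Lemma 2.1

First let $I=\mathbb R^A$. Let $(Y_t)$ be the stationary diffusion with generator $\Delta-\nabla V\cdot\nabla$. Its derivative $\mathbf J_t$ with respect to the starting point solves $\dot{\mathbf J}_t=-\nabla^2V(Y_t)\mathbf J_t$, with $\mathbf J_0=\mathrm{Id}$. Integration by parts along the semigroup gives
$$\operatorname{Cov}_\mu(F,G)=\int_0^\infty\sum_{i,j}\mathbb E\big[\partial_iF(Y_t)(\mathbf J_t)_{ij}\partial_jG(Y_0)\big]\,dt.$$
Fix $j$ and $R$, and let $\Theta$ be the diagonal matrix with entries $e^{c\min\{\operatorname{dist}(i,j),R\}}$. For small $c$,
$$\|\Theta\nabla^2V\Theta^{-1}-\nabla^2V\|\le2^DL_0(e^c-1)\le m_0/2.$$
Hence $\|\Theta\mathbf J_te_j\|\le e^{-m_0t/2}$. Letting $R\to\infty$ gives $|(\mathbf J_t)_{ij}|\le e^{-m_0t/2-c\operatorname{dist}(i,j)}$. Part (i) now follows from the Cauchy–Schwarz inequality. Part (ii) is the Gaussian concentration inequality for uniformly convex potentials [5, Chapter 5].

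These bounds do not depend on the upper bound for the diagonal of $\nabla^2V$. For a general box, add $\Lambda\sum_i\chi_i(x_i)$ to $V$. Here $\chi_i\ge0$ is convex and $C^2$, has bounded second derivative, and vanishes exactly on the $i$th side of $I$. Modify $F$ and $G$ outside $I$ so that their growth or Lipschitz bounds hold everywhere. Then let $\Lambda\to\infty$ and use dominated convergence. □

## Appendix B. Proof of Lemma 3.2

There is a finite linear combination $\varphi$ of integer translates of the centred B-spline of degree $2s-1$ such that
$$\sum_{a\in\mathbb Z}p(a)\varphi(x-a)=p(x)$$
for all polynomials $p$ of degree less than $s$ [10, Chapter III]. For $s=2$ we take the cubic B-spline itself, which is a probability density. In every case $\varphi$ has compact support and integer knots, and $\varphi''$ is Lipschitz.

For a function $u$ on $\mathbb R^\gamma$ and $\tau\in[0,1]^\gamma$, put
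$$Q_{h,\tau}u(x)=\sum_{a\in\tau+\mathbb Z^\gamma}u(ha)\prod_{i\in\gamma}\varphi(x_i/h-a_i).$$
Let $M\ge1$ be a constant integer, chosen below. Define $u^{(j)}$ as the average of $Q_{h,\tau}u$ over $\tau\in\{0,1/M,\dots,(M-1)/M\}^\gamma$, with $h=M2^{-j}$. This is a spline of level $j$, determined on each cell by $C$ values of $u$.

The operator $Q_{h,\tau}$ reproduces polynomials of degree less than $s$, and near $x$ it uses only values within distance $Ch$. Subtracting the Taylor polynomial of degree $s-1$ at $x$ proves both approximation bounds; for $f$ we also use Lemma 3.1. Subtracting only the affine Taylor polynomial of $v_\gamma$ leaves a remainder $R$ with $R=O(h^2)$ and $\nabla R=O(h)$ at the relevant points. This bounds $\nabla^2Q_{h,\tau}v_\gamma(x)$ by a constant independent of $h$, $\tau$ and $M$.

It remains to prove convexity. If $s\ge3$, take $M=1$. Subtracting the quadratic Taylor polynomial gives $\|\nabla^2v_\gamma^{(j_0)}-\nabla^2v_\gamma\|\le C2^{-j_0}$. Each vertex lies in at most $C$ cliques, so $\|\nabla^2U_0-\nabla^2U_W\|\le C2^{-j_0}\le m/2$.

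If $s=2$, the bounds on $R$ show that $\tau\mapsto\nabla^2Q_{h,\tau}v_\gamma(x)$ is Lipschitz, with a constant independent of $h$ and $M$. Its discrete average is therefore within $C/M$ of its integral over $[0,1]^\gamma$. That integral is the Hessian of the convolution of $v_\gamma$ with $\prod_ih^{-1}\varphi(x_i/h)$. The sum of these convolutions over $\gamma$ is the convolution of $U_W$ with a probability density, so its Hessian is at least $m\,\mathrm{Id}$. Thus $\nabla^2U_0\succeq(m-C/M)\mathrm{Id}$, and a large constant $M$ suffices. □

## Appendix C. Proof of Lemma 4.1

We combine ball growing [2] with multiplicative reweighting [3]. Start with weight $1$ on each vertex. After constructing $H_t$, double the weights on $H_t$. We arrange that $H_t$ carries at most a fraction $1/\ell$ of the current weight. The total weight then never exceeds $(1+1/\ell)^\ell|A|\le3|A|$, so no vertex is doubled more than $\lambda$ times.

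To construct $H_t$, begin with the graph induced on $A$. Pick a vertex of the remaining graph, and let $B_r$ be the balls around it in that graph. Take the least $r\ge0$ for which the weight of $B_{r+1}$ is at most $1+1/\ell$ times that of $B_r$. By minimality, $(1+1/\ell)^r\le3|A|$, so $r\le\ell\lambda$. Add $B_{r+1}\setminus B_r$ to $H_t$, delete $B_{r+1}$, and repeat until nothing remains.

The inner balls $B_r$ are disjoint, which gives the required bound on the weight of $H_t$. They are also the components of $A\setminus H_t$, and Assumption 1.1 bounds their sizes. □

## References

[1] Anand, K., Feng, W., Freifeld, G., Guo, H. and Wang, J. (2025). Approximate counting for spin systems in sub-quadratic time. *TheoretiCS* **4**. arXiv:2306.14867.

[2] Awerbuch, B. (1985). Complexity of network synchronization. *J. ACM* **32**, 804–823.

[3] Arora, S., Hazan, E. and Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* **8**, 121–164.

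[4] Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* **31** (2015), 502–516.

[5] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer, Cham.

[6] Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer, Cham.

[7] Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\mathbb R^n$. Preprint, arXiv:2606.23556.

[8] Chen, Y., Cheng, X., Niles-Weed, J. and Weare, J. (2024). Convergence of unadjusted Langevin in high dimensions: delocalization of bias. Preprint, arXiv:2408.13115.

[9] Cui, T., Liu, S. and Tong, X. T. (2024). Stein's method for marginals on large graphical models. Preprint, arXiv:2410.11771.

[10] de Boor, C., Höllig, K. and Riemenschneider, S. (1993). *Box Splines*. Springer, New York.

[11] Dobrushin, R. L. and Shlosman, S. B. (1987). Completely analytical interactions: constructive description. *J. Statist. Phys.* **46**, 983–1014.

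[12] Dwivedi, R., Chen, Y., Wainwright, M. J. and Yu, B. (2019). Log-concave sampling: Metropolis–Hastings algorithms are fast. *J. Mach. Learn. Res.* **20**. arXiv:1801.02309.

[13] Gamarnik, D. and Smedira, D. (2024). Integrating high-dimensional functions deterministically. Preprint, arXiv:2402.08232.

[14] Harrow, A., Mehraban, S. and Soleimanifar, M. (2019). Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems. Preprint, arXiv:1910.09071.

[15] Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Statist. Phys.* **74**, 349–409.

[16] Mijatović, A. and Vogrinc, J. (2018). On the Poisson equation for Metropolis–Hastings chains. *Bernoulli* **24**, 2401–2428.

[17] Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. *Bernoulli* **25**, 1141–1159.

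[18] Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* **4**, 240–243.

[19] Su, Z. and Yao, Z. (2025). On the variance reduction of Hamiltonian Monte Carlo via an approximation scheme. *J. Appl. Prob.* doi:10.1017/jpr.2025.10025.

[20] Zbarsky, S. (2019). Asymptotically faster algorithm for counting self-avoiding walks and self-avoiding polygons. *J. Phys. A* **52**, 505001.

[21] *Computing high-temperature series for Ising models in subexponential bit time and sublinear working space.* Preprint, arXiv:2612.46429.
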